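# Cumulant Generating Function of Codeword Lengths in Variable-Length Lossy Compression: Constant-Gap Bounds and Logarithmic Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable-length lossy compression on finite alphabets. The cost is the normalized cumulant generating function, of order $t>0$, of the codeword length, and the excess distortion probability is at most $\epsilon$. Saito and Matsushima located the optimal cost in an interval whose width is about $\log n$ bits at blocklength $n$. We locate it within $1+(1+1/t)\log(1+t)$ bits, using a quantity defined by linear programs. We then treat memoryless sources with additive distortion at interior distortion levels. For fixed $\epsilon\in(0,1)$, one formula gives the cost with an error bounded uniformly in $t$ and in large $n$. For $\epsilon=0$ and fixed $t$, the cost is $nE+\frac12\log n+O(1)$ at all but finitely many levels, where $E$ is the normalized Arikan–Merhav exponent. At the exceptional levels the logarithmic term is larger. We determine it under a transversality condition, bound it otherwise, and give a source for which it is $\frac7{12}\log n$.

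## I. Introduction

Campbell [1] proposed measuring a variable-length code by $\frac1t\log\mathbb E[2^{t\ell}]$, where $\ell$ is the codeword length. This cost moves from the mean length to the maximum length as $t$ runs over $(0,\infty)$.

For lossy compression without excess distortion, Courtade and Verdú [2] proved a converse for this cost, and the first-order rate is given by the guessing exponent of Arikan and Merhav [3]. Logarithmic terms are known in neighboring problems: lossless coding with errors (Sakai and Tan [4]), fixed-length lossy coding (Tan [5]), and the mean length of lossy prefix codes (Fan [6]). Flamich, Hill, Alajaji and Linder [7] gave constant-gap bounds for the mean length under average distortion, and for Campbell's cost in channel simulation with common randomness. These results do not give the logarithmic term in lossy compression with $0<t<\infty$.

Our starting point is the theorem of Saito and Matsushima [8], which bounds the optimal cost by a minimum of Rényi entropies. We go beyond it in three ways.

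1. We replace its alphabet-dependent gap by one that depends only on $t$ (Theorem 2).
2. For finite memoryless sources, interior distortion levels and fixed $\epsilon\in(0,1)$, we find the cost up to a bounded term, uniformly in $t$ (Theorem 3). The expansion of [5] is the limit $t\to\infty$.
3. For $\epsilon=0$ and fixed $t$, we find the cost of such sources up to a bounded term at all but finitely many interior levels, and at the others under a transversality condition (Theorem 4).

The third problem is the hardest. The cost is dominated by atypical source types, and the function to be maximized over types need not be concave. We show that its near-maximizers form an at most one-dimensional set at the relevant scale, whatever the alphabets. No uniqueness or full support of the optimal reproduction distribution is assumed.

Sections II and III give the setting and the earlier results. Sections IV and V state the theorems, and Section VI proves them. Section VII treats deterministic codes and prefix codes.

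## II. Problem Formulation

Let $\mathcal X$ and $\mathcal Y$ be finite, let $X\sim P$ have full support on $\mathcal X$, and let $d:\mathcal X\times\mathcal Y\to[0,\infty)$. A code consists of a possibly stochastic encoder $f:\mathcal X\to\{0,1\}^\star$ and a deterministic decoder $g:\{0,1\}^\star\to\mathcal Y$. The empty string is allowed, and there is no prefix condition. Logarithms are binary.

**Definition 1.** For $D\ge0$, $\epsilon\in[0,1)$ and $t>0$,
$$R^*(D,\epsilon,t)=\inf\Big\{\tfrac1t\log\mathbb E[2^{t\ell(f(X))}]:\ \mathbb P[d(X,g(f(X)))>D]\le\epsilon\Big\}.$$

Put $\mathcal B(x)=\{y:d(x,y)\le D\}$. We assume $\mathbb P[\mathcal B(X)=\emptyset]\le\epsilon$, since otherwise no code exists.

At blocklength $n$, we write $L_n(\epsilon,t)$ for this limit with source $X^n\sim P^n$, distortion $\sum_i d(x_i,y_i)$ and level $nD$. In the notation of [8], it equals $nR^*(n,D,\epsilon,t)$.

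We write $A\preceq B$ if $\mathbb P[A>u]\le\mathbb P[B>u]$ for all $u$, and $a\asymp b$ if $a/b$ lies between two positive constants. The variable $W$ is always uniform on $(0,1)$ and independent of everything else.

## III. Previous Study

Let $G^{D,\epsilon}_\alpha(X)$ be the least Rényi entropy $H_\alpha(Y)$ over channels $P_{Y|X}$ with $\mathbb P[d(X,Y)>D]\le\epsilon$.

**Theorem 1 ([8]).** *With $\alpha=1/(1+t)$,*
$$G^{D,\epsilon}_\alpha(X)-\log\log(1+\min\{|\mathcal X|,|\mathcal Y|\})\le R^*(D,\epsilon,t)\le G^{D,\epsilon}_\alpha(X).$$

At blocklength $n$ the gap is $\log n+O(1)$. The bounds are evaluated in [8] only for $t\downarrow0$, where they give the expansion of [9] with remainder $O(\log n)$.

*Remark 1.* The achievability proof in [8] uses the claim that the output law of a greedy code majorizes every admissible output law. This claim fails. Take $\epsilon=0$, $X$ uniform on six points, and three reproductions covering $\{1,2,3\}$, $\{4,5,6\}$ and $\{2,3,4,5\}$. The greedy law $(4,1,1)/6$ does not majorize $(3,3,0)/6$. Theorem 1 is unaffected, because one can rank the outputs of a minimizing channel instead. Lemma 1 below gives a guarantee for the greedy code itself.

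## IV. Non-asymptotic Analysis

### A. Preliminary: A Quantity Based on Fractional Covering

For $u\ge0$, let
$$r(u)=\min_\mu\mathbb E\big[(1-\mu(\mathcal B(X)))^+\big],$$
where $\mu$ ranges over nonnegative measures on $\mathcal Y$ of mass at most $u$. This is the usual linear relaxation of covering by $u$ distortion balls; see [10] for related one-shot bounds. The function $r$ is continuous and nonincreasing. Let $M(\delta)=\min\{u:r(u)\le\delta\}$, with $\min\emptyset=\infty$.

**Definition 2.**
$$F^{D,\epsilon}_t(X)=\frac1t\log\Big(\epsilon+\int_\epsilon^1(1+M(\delta))^t\,d\delta\Big).$$

Let $U$ and $U_\epsilon$ be random variables in $[0,\infty]$ with tails $r(u)$ and $(r(u)-\epsilon)^+$. Since $M(\delta)>u$ exactly when $r(u)>\delta$,
$$F^{D,\epsilon}_t(X)=\tfrac1t\log\mathbb E[(1+U_\epsilon)^t].$$

### B. Non-Asymptotic Coding Theorem

We use the greedy code of [8]. Choose $y_1,y_2,\dots$ so that each $y_i$ covers the largest probability not yet covered. Let $N$ be the first $i$ with $y_i\in\mathcal B(X)$, or $\infty$ if there is none. Select an event of probability $\epsilon$ on which $N$ takes its largest values, randomizing among ties. Put $N_\epsilon=1$ on this event and $N_\epsilon=N$ elsewhere. The encoder sends the $N_\epsilon$-th shortest string, whose length is $\lfloor\log N_\epsilon\rfloor$, and the decoder outputs $y_{N_\epsilon}$. The excess distortion probability is at most $\epsilon$.

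**Lemma 1.** *For every $s>0$,*
$$N\preceq1+sUW^{-1/s},\qquad N_\epsilon\preceq1+sU_\epsilon W^{-1/s}.$$

**Lemma 2.** *Every code with excess distortion probability at most $\epsilon$ satisfies $1+U_\epsilon\preceq2^{\ell(f(X))+1}$.*

Take $s=1+t$ in Lemma 1. Then $sW^{-1/s}\ge1$ and $\mathbb E[(sW^{-1/s})^t]=(1+t)^{1+t}$, so the two lemmas give the following.

**Theorem 2.** *For all $D$, $\epsilon$ and $t$ as in Section II,*
$$F^{D,\epsilon}_t(X)-1\le R^*(D,\epsilon,t)\le F^{D,\epsilon}_t(X)+\frac{1+t}{t}\log(1+t).$$
*The same greedy code meets the upper bound for every $t$.*

*Remark 2.* For $\epsilon=0$ and $t\ge1$, the factor $(1+t)^{1+1/t}$ is the approximation ratio that Bansal, Batra, Farhadi and Tetali [11] obtained, by greedy selection and by linear programming, for the $\ell_t$ norm of cover times in set cover. The case $t=1$ is in [12]. Lemma 1 is a distributional form of that bound. It also covers $t<1$ and $\epsilon>0$, and we need this form for uniformity in $t$.

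## V. Asymptotic Analysis for a Stationary Memoryless Source

For a distribution $S$ on $\mathcal X$, let $R(S,D)$ be its rate-distortion function, and put
$$D_{\min}(S)=\sum_xS(x)\min_yd(x,y),\qquad D_{\max}(S)=\min_y\sum_xS(x)d(x,y).$$
Let $\mathcal O$ be the set of fully supported $S$ with $D_{\min}(S)<D<D_{\max}(S)$. For $S\in\mathcal O$, let $\lambda_S=-\partial_DR(S,D)$ and fix an optimal output distribution $q_S$. Define
$$Z_{q,\lambda}(x)=\sum_yq(y)2^{\lambda(D-d(x,y))},\qquad \jmath_S(x)=-\log Z_{q_S,\lambda_S}(x).$$
Thus $\jmath_S$ is the $D$-tilted information [13]. Write $R=R(P,D)$ and $V=\mathrm{Var}[\jmath_P(X)]$, and let $Q$ be the standard Gaussian tail function.

### A. Positive Excess Distortion Probability

**Theorem 3.** *Let $D_{\min}(P)<D<D_{\max}(P)$ and $\epsilon\in(0,1)$. Put*
$$\gamma_n(\delta)=nR+\sqrt{nV}\,Q^{-1}(\delta)+\tfrac12\log n.$$
*There are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and all $t>0$,*
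$$\Big|L_n(\epsilon,t)-\frac1t\log\Big(\epsilon+\int_\epsilon^12^{t\gamma_n(\delta)}\,d\delta\Big)\Big|\le C.\tag{1}$$
*In particular, for fixed $t$,*
$$L_n(\epsilon,t)=\begin{cases}nR+\sqrt{nV}\,Q^{-1}(\epsilon)+\frac{t-1}{2t}\log n+O(1),&V>0,\\[2pt] nR+\frac12\log n+O(1),&V=0.\end{cases}\tag{2}$$

*Remark 3.* Letting $t\to\infty$ in (1) gives $\gamma_n(\epsilon)+O(1)$, the expansion of [5]. Letting $t\downarrow0$ gives
$$(1-\epsilon)nR-\sqrt{\frac{nV}{2\pi}}\,e^{-Q^{-1}(\epsilon)^2/2}+\frac{1-\epsilon}2\log n+O(1),$$
which identifies the logarithmic term left open in [8, Theorem 5].

### B. Zero Excess Distortion Probability

A code with $\epsilon=0$ exists only if $D\ge D_0:=\max_x\min_yd(x,y)$. Fix $t>0$ and $D_0<D<D_{\max}(P)$. Define
$$\psi(\lambda)=\min_q\frac1t\log\sum_xP(x)Z_{q,\lambda}(x)^{-t},\qquad E=\max_{\lambda\ge0}\psi(\lambda),$$
where $q$ ranges over distributions on $\mathcal Y$. Let $P_\lambda$ be the distribution proportional to $PZ_{q,\lambda}^{-t}$ for a minimizing $q$. By strict convexity in the vector $Z_{q,\lambda}$, it does not depend on the choice of $q$.

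Section VI-E shows that
$$E=\max_S\big\{R(S,D)-\mathrm{KL}(S\|P)/t\big\},$$
which is the exponent of [3] divided by $t$. It also shows that the set
$$\mathcal L_\eta=\{\lambda\ge0:\psi(\lambda)\ge E-\eta\}$$
has length $\asymp\eta^\beta$ as $\eta\downarrow0$, for a rational $\beta\ge0$. Put
$$\theta=(\tfrac12-\beta)^+\in[0,\tfrac12].$$
For instance, a unique maximizer $\lambda^*$ with $E-\psi(\lambda)\asymp|\lambda-\lambda^*|^p$ nearby gives $\theta=(1/2-1/p)^+$.

**Theorem 4.** *Let $t>0$ and $D_0<D<D_{\max}(P)$.*

*(a) As $n\to\infty$,*
$$\Big(\frac12+\frac\theta t\Big)\log n-O(1)\le L_n(0,t)-nE\le\Big(\frac12+\frac\theta t+\theta\Big)\log n+O(1).$$
*Hence $L_n(0,t)=nE+\frac12\log n+O(1)$ if and only if $\theta=0$.*

*(b) For given $P$, $d$ and $t$, we have $\theta=0$ at all but finitely many $D$.*

*(c) Suppose that, for some $\eta,c>0$, the set $\mathcal L_\eta$ is a finite union of intervals on each of which the transversality condition*
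$$|\mathrm{KL}(P_\lambda\|P)-\mathrm{KL}(P_{\lambda'}\|P)|\ge c|\lambda-\lambda'|\tag{3}$$
*holds. Then*
$$L_n(0,t)=nE+\Big(\frac12+\frac\theta t\Big)\log n+O(1).$$

Exceptional levels do occur.

**Example.** Let $\mathcal Y=\mathbb Z_{10}$. Let $\mathcal X$ consist of the ten singletons, each with probability $27/1520$, and the sets of even and of odd residues, each with probability $125/304$. Take $d(x,y)=\mathbf 1\{y\notin x\}$, $D=1/2$ and $t=3$. Then $D_0=0<D<D_{\max}(P)$.

By convexity and translation invariance, the uniform $q$ is a minimizer for every $\lambda$. With $w=3\cdot2^{-\lambda}$ and $z=w^{1/2}+w^{-1/2}\ge2$,
$$2^{3\psi(\lambda)}\ \propto\ w^{3/2}\big[(1+3w)^{-3}+(3+w)^{-3}\big]=\frac{4z(7z^2-12)}{(3z^2+4)^3}.$$
The derivative of the right side in $z$ is $-12(z^2-4)(21z^2-4)/(3z^2+4)^4$. So $\lambda^*=\log3$ is the unique maximizer, and near it $E-\psi\asymp(z-2)^2\asymp(\lambda-\lambda^*)^4$. Hence $\theta=1/4$.

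The law $P_\lambda$ is uniform within each of the two classes of letters, and the odds of the singleton class are $((3+w)/(1+3w))^3$. At $w=1$ these odds have nonzero derivative and differ from the odds $27/125$ under $P$. Therefore (3) holds near $\lambda^*$, and
$$L_n(0,3)=nE+\tfrac7{12}\log n+O(1).$$

## VI. Proof of Main Results

### A. Proof of Lemma 1

Let $\rho(i)=\mathbb P[N>i]$ for integers $i\ge0$, and interpolate linearly. For $u\in(i,i+1)$, the greedy rule gives
$$-\rho'(u)=\max_y\mathbb P[N>i,\ y\in\mathcal B(X)].$$
Every measure $\mu$ of mass at most $v$ therefore satisfies
$$\mathbb E[(1-\mu(\mathcal B(X)))^+]\ge\mathbb E[1-\mu(\mathcal B(X));\,N>i]\ge\rho(u)+v\rho'(u).$$
Taking $v=u/s$ gives $(u^s\rho(u))'\le su^{s-1}r(u/s)$. Integrating,
$$\mathbb P[N>1+u]\le\rho(u)\le\mathbb E[r(uW^{1/s}/s)]=\mathbb P[sUW^{-1/s}>u].$$
For the second claim, Jensen's inequality gives
$$\mathbb P[N_\epsilon>1+u]=(\mathbb P[N>1+u]-\epsilon)^+\le\mathbb E[(r(uW^{1/s}/s)-\epsilon)^+].\qquad\blacksquare$$

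### B. Proof of Lemma 2

At most $u$ strings have a length $l$ with $2^{l+1}-1\le u$. Let $\mu$ place a unit mass at the reproduction of each of them. Then
$$r(u)\le\mathbb P[2^{\ell(f(X))+1}-1>u]+\epsilon.\qquad\blacksquare$$

### C. Uniform Estimates for Types

Write $\langle S,v\rangle=\sum_xS(x)v(x)$ and $\Lambda(S,q,\lambda)=-\langle S,\log Z_{q,\lambda}\rangle$. We use the standard duality and optimality conditions of rate-distortion theory (see [13] and [5, Lemma 2]). If $D>D_{\min}(S)$, then
$$R(S,D)=\max_{\lambda\ge0}\min_q\Lambda(S,q,\lambda).\tag{4}$$
For $S\in\mathcal O$, the maximum is attained at $\lambda_S$ and the corresponding minimum at $q_S$. Moreover,
$$\partial_\lambda\Lambda(S,q_S,\lambda_S)=0,\qquad\sum_xS(x)2^{\jmath_S(x)+\lambda_S(D-d(x,y))}\le1\quad\text{for all }y.\tag{5}$$

Fix a compact set $\mathcal K\subset\mathcal O$, and let $k=|\mathcal X|$. Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$ or on the points of $\mathcal K$. Norms are Euclidean.

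On $\mathcal K$ we have $R(S,D)\ge c$. Convexity in $D$ gives
$$c\le\frac{R(S,D)}{D_{\max}(S)-D}\le\lambda_S\le\frac{\log k}{D-D_{\min}(S)}\le C,$$
so $\jmath_S$ is uniformly bounded.

**Lemma 3.** *For $S,S'\in\mathcal K$ and $\lambda$ in a fixed bounded subset of $[0,\infty)$, we have $-\partial_\lambda^2\Lambda(S',q_S,\lambda)\asymp1$, and*
$$\Lambda(S',q_S,\lambda)\le\langle S',\jmath_S\rangle+C\|S'-S\|\,|\lambda-\lambda_S|-c(\lambda-\lambda_S)^2,\tag{6}$$
$$|R(S',D)-\langle S',\jmath_S\rangle|\le C\|S'-S\|^2,\qquad|\lambda_{S'}-\lambda_S|\le C\|S'-S\|.\tag{7}$$

*Proof.* Up to a factor $\ln2$, the quantity $-\partial^2_\lambda\Lambda$ is the $S'$-average of the variance of $d(x,Y)$ under $q_S$ tilted by $2^{-\lambda d(x,\cdot)}$. The tilting densities and the entries of $S'$ are bounded above and below. So this quantity is comparable to $\sum_x\mathrm{Var}_{q_S}[d(x,Y)]$, which involves neither $S'$ nor $\lambda$.

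This sum is at most $C$. It is at least $c$, because $\Lambda(S,q_S,\cdot)$ rises from $0$ at the origin to the stationary value $R(S,D)\ge c$ at $\lambda_S\le C$. Taylor's theorem and (5) now give (6).

For any $q$, averaging the inequality in (5) gives $\sum_xS(x)2^{\jmath_S(x)}Z_{q,\lambda_S}(x)\le1$. Jensen's inequality under $S'$ then gives
$$\Lambda(S',q,\lambda_S)\ge\langle S',\jmath_S\rangle-\mathrm{KL}(S'\|S).$$
By (4),
$$\langle S',\jmath_S\rangle-C\|S'-S\|^2\le R(S',D)\le\Lambda(S',q_S,\lambda_{S'}).$$
Applying (6) to the right side proves both parts of (7). $\blacksquare$

For an $n$-type $T$, put $m(T)=\sqrt n\,2^{nR(T,D)}$. Part (a) of the next lemma is a version of the ball estimate of Yang and Zhang [14]. Part (b) uses the change of measure and the pairing of inequivalent reproduction letters from Tan [5]. We need these estimates for each type and uniformly on $\mathcal K$, so we prove them.

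**Lemma 4.** *For large $n$ and every $n$-type $T\in\mathcal K$, the following hold.*

*(a) If $S\in\mathcal K$, $\|T-S\|\le c$ and $x^n$ has type $T$, then*
$$q_S^n(\mathcal B(x^n))\ge c\,2^{-Cn\|T-S\|^2}/m(T).$$

*(b) Each $y^n$ covers at most a fraction $C/m(T)$ of the sequences of type $T$.*

*Proof.* (a) By Lemma 3 and (5), $\Lambda(T,q_S,\cdot)$ has a stationary point $\lambda\in(0,2\lambda_S)$. In position $i$, tilt $q_S$ by $2^{-\lambda d(x_i,\cdot)}$. The total distortion $\Sigma$ then has mean $nD$ and variance $\asymp n$, and
$$q_S^n(\mathcal B(x^n))=2^{-n\Lambda(T,q_S,\lambda)}\,\tilde{\mathbb E}[2^{\lambda(\Sigma-nD)};\,\Sigma\le nD].$$
For a large constant $C$, the Berry–Esseen theorem gives $\tilde{\mathbb P}[nD-C\le\Sigma\le nD]\ge c/\sqrt n$. By (6) and (7), $\Lambda(T,q_S,\lambda)\le R(T,D)+C\|T-S\|^2$. This proves (a).

(b) Assume that $y^n$ covers some sequence of type $T$. Call $y$ and $y'$ equivalent if $d(\cdot,y)-d(\cdot,y')$ is constant. Let $y$ be a most frequent letter of $y^n$, and let $\nu$ be the fraction of positions holding letters not equivalent to $y$. Comparison with the pointwise smallest column in the class of $y$ gives
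$$D\ge D_{\max}(T)-\nu\max d.$$
Hence $\nu\ge c$. We can thus form at least $cn$ disjoint pairs of positions holding $(y,y')$, for one $y'$ not equivalent to $y$. Choose $x,x'$ with
$$\Delta=d(x,y)+d(x',y')-d(x',y)-d(x,y')\ne0.$$
The alphabets are finite, so $|\Delta|\ge c$.

Under $\tilde{\mathbb P}$, let the source letters be independent, with the $i$-th law proportional to $T(\cdot)2^{\jmath_T(\cdot)+\lambda_T(D-d(\cdot,y_i))}$. All letter probabilities are at least $c$, and the normalizing constants are at most $1$ by (5). Let $\mathcal A$ be the type class of $T$, and let $\Sigma$ be the total distortion to $y^n$. Then
$$T^n(\mathcal A\cap\{\Sigma\le nD\})\le2^{-nR(T,D)}\,\tilde{\mathbb E}[2^{\lambda_T(\Sigma-nD)};\,\Sigma\le nD,\ \mathcal A].\tag{8}$$

Call a pair active if its source letters are $x$ and $x'$ in either order. Outside an event of exponentially small probability, at least $cn$ pairs are active. Condition on the set of active pairs and on all letters outside them. This fixes the type. It also makes $\Sigma$ a constant plus $\Delta$ times a binomial variable with parameter in $[c,1-c]$.

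With at least $cn$ active pairs, each atom of this variable is at most $C/\sqrt n$. Summing a geometric series bounds the expectation in (8) by
$$Cn^{-1/2}\,\tilde{\mathbb P}[\mathcal A]+C2^{-cn}.$$

Each letter law is a mixture with a uniform component of weight $c$. Except with exponentially small probability, at least $cn$ letters come from that component. Conditioning on the positions and values of the other letters, and bounding the largest multinomial atom, gives $\tilde{\mathbb P}[\mathcal A]\le Cn^{-(k-1)/2}$. Finally, $T^n(\mathcal A)\ge cn^{-(k-1)/2}$ by Stirling's formula. Dividing (8) by $T^n(\mathcal A)$ proves (b). $\blacksquare$

From now on $r$, $U$ and $N$ refer to blocklength $n$, and $T_n$ is the type of $X^n$. Lemma 4(b) and Jensen's inequality within each type give
$$r(u)\ge\mathbb E[(1-Cu/m(T_n))^+;\,T_n\in\mathcal K].$$
Equivalently,
$$cW\,m(T_n)\mathbf 1\{T_n\in\mathcal K\}\preceq U.\tag{9}$$

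### D. Proof of Theorem 3

No constant in the proof of (1) depends on $t$. For a nonincreasing function $a$ and a random variable $A$, put
$$\Gamma(a)=\frac1t\log\Big(\epsilon+\int_\epsilon^12^{ta(\delta)}d\delta\Big),\qquad A^\downarrow(\delta)=\inf\{s:\mathbb P[A>s]\le\delta\}.$$
Let $\mathcal K$ be a closed ball around $P$, small enough that Lemma 4(a) applies with $S=P$. Then $\zeta_n=\mathbb P[T_n\notin\mathcal K]$ is exponentially small, and codes exist for large $n$. Define
$$J=\sum_i\jmath_P(X_i)+\tfrac12\log n,\qquad\xi=C(1+n\|T_n-P\|^2)+\log\frac1W,$$
with $C$ large. The mean of $\xi$ is bounded.

*Step 1: bounds by quantiles.* We have $J-\xi\le0$ when $T_n\notin\mathcal K$. So (7) and (9) give $J-\xi\preceq\log(1+U)$.

The measure $\mu=uq_P^n$ shows that $U\preceq1/q_P^n(\mathcal B(X^n))$. Lemma 1 with $s=1$, Lemma 4(a) and (7) then give, for all $u$,
$$\mathbb P[\log N>u]\le\mathbb P[J+\xi>u]+\zeta_n.$$
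Put $a_-(\delta)=(J-\xi)^\downarrow(\delta)$ and $a_+(\delta)=(J+\xi)^\downarrow(\delta-\zeta_n)$. Using Lemma 2 for the lower bound, we obtain
$$\Gamma(a_-)-1\le L_n(\epsilon,t)\le\tfrac1t\log\mathbb E[N_\epsilon^t]\le\Gamma(a_+).\tag{10}$$

*Step 2: comparison with $\gamma_n$.* Let $\epsilon'=(1+\epsilon)/2$. We claim that
$$\int_\epsilon^1|a_\pm-\gamma_n|\le C,\qquad\sup_{[\epsilon,\epsilon']}|a_\pm-\gamma_n|\le C.\tag{11}$$
Shifting the argument of $\gamma_n$ by $\zeta_n$ changes it by $o(1)$ in both senses. It therefore suffices to compare $(J\pm\xi)^\downarrow$ with $\gamma_n$ in $L^1(0,1)$ and uniformly on compact subintervals.

Since $\xi\ge0$, we have $\int_0^1|(J\pm\xi)^\downarrow-J^\downarrow|=\mathbb E[\xi]$. If $V=0$, then $J=\gamma_n$ is constant, and the uniform bound follows from Markov's inequality for $\xi$.

Let $V>0$. The non-uniform Berry–Esseen theorem [15] states that
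$$\big|\mathbb P[J-\mathbb EJ>z\sqrt{nV}]-Q(z)\big|\le Cn^{-1/2}(1+|z|)^{-3}.$$
The $L^1$ distance between quantile functions equals that between distribution functions. Hence $\int_0^1|J^\downarrow-\gamma_n|\le C$, which proves the first claim.

For the second, split the block into halves. Then $\xi\le\xi'+\xi''$, where $\xi'$ depends only on $W$ and the first half, $\xi''$ depends only on the second half, and both are nonnegative with bounded mean. Condition on $W$ and the first half, and apply the Berry–Esseen theorem to the second half. This gives, for all $u$,
$$\mathbb P[|J-u|\le2\xi']\le C\,\mathbb E[1+\xi']/\sqrt n.$$
The same holds for $\xi''$. Thus the distribution functions of $J\pm\xi$ are within $C/\sqrt n$ of that of $J$, and hence of its Gaussian approximation. Inverting proves (11).

*Step 3: uniformity in $t$.* For nonincreasing $a$ and $b$, Jensen's inequality gives
$$\Gamma(a)-\Gamma(b)\le\int_\epsilon^1(a-b)\,p_a,\qquad p_a=2^{t(a-\Gamma(a))}.$$
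The function $p_a$ is nonincreasing and has integral at most $1$ on $[\epsilon,1]$. So $p_a\le1/(\epsilon'-\epsilon)$ on $[\epsilon',1)$, whatever $t$ is. Applying this in both orders with (11) gives $|\Gamma(a_\pm)-\Gamma(\gamma_n)|\le C$. Together with (10), this proves (1).

For fixed $t$ and $V>0$, the substitution $\delta=Q(z)$ gives $\int_\epsilon^12^{t\gamma_n}\asymp n^{-1/2}2^{t\gamma_n(\epsilon)}$. For $V=0$ the integrand is constant. Since $R>0$, (2) follows. $\blacksquare$

### E. Proof of Theorem 4

Constants may now depend on $t$.

*Step 1: the exponent.* Define
$$\phi_\lambda(S)=\min_q\Lambda(S,q,\lambda)-\tfrac1t\mathrm{KL}(S\|P),\qquad\phi(S)=R(S,D)-\tfrac1t\mathrm{KL}(S\|P).$$
By (4), $\phi=\max_\lambda\phi_\lambda$. The uniform $q$ shows that $\min_q\Lambda$ and $\psi$ are at most $\log|\mathcal Y|-\lambda(D-D_0)$. All maxima over $\lambda$ can therefore be restricted to $[0,\bar\lambda]$, where $\bar\lambda=\log|\mathcal Y|/(D-D_0)$. In particular, $\phi$ is continuous.

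If $q$ attains $\psi(\lambda)$, direct substitution gives
$$\Lambda(S,q,\lambda)-\tfrac1t\mathrm{KL}(S\|P)=\psi(\lambda)-\tfrac1t\mathrm{KL}(S\|P_\lambda).$$
This $q$ also minimizes the convex function $\Lambda(P_\lambda,\cdot,\lambda)$, whose gradient at $q$ is a positive multiple of that of $\sum_xP(x)Z_{q,\lambda}(x)^{-t}$. Hence
$$\phi_\lambda(S)\le\psi(\lambda)-\tfrac1t\mathrm{KL}(S\|P_\lambda),\quad\text{with equality at }S=P_\lambda.\tag{12}$$
Thus $\max\phi=E\ge R>0$, and every maximizer of $\phi$ is some $P_\lambda$. Every maximizer therefore has full support and positive rate, so it lies in $\mathcal O$.

Let $\mathcal K\subset\mathcal O$ be a compact neighborhood of the set of maximizers, and put $\mathcal S_\eta=\{\phi\ge E-\eta\}$. Choose $\eta_0\in(0,E)$ so small that the closed $\sqrt{\eta_0}$-neighborhood of $\mathcal S_{\eta_0}$ lies in $\mathcal K$. From now on, $0<\eta\le\eta_0$.

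*Step 2: existence of $\theta$, and part (b).* We use the following facts [16], [17]. The real field with restricted analytic functions, $\mathbb R_{\rm an}$, and the real field with exponentiation, $\mathbb R_{\exp}$, are o-minimal. In either structure, a definable family of subsets of the line has a bounded number of components, and a definable function of one variable is $C^2$ off a finite set. In $\mathbb R_{\rm an}$, a positive definable function of $\eta$ is asymptotic to $c\eta^\beta$ as $\eta\downarrow0$, for some rational $\beta$.

The restriction of $\psi$ to $[0,\bar\lambda]$ is definable in $\mathbb R_{\rm an}$. So $\mathcal L_\eta$ has boundedly many components, and its length is definable, positive and bounded. This gives $\beta\ge0$. The least number of intervals of length $\sqrt\eta$ covering $\mathcal L_\eta$ is then
$$\asymp1+\eta^{\beta-1/2}\asymp\eta^{-\theta}.\tag{13}$$

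As a function of $D$, the exponent $E(D)$ is definable in $\mathbb R_{\exp}$, so it is $C^2$ off a finite set. Replacing $D$ by $D+h$ subtracts $\lambda h$ from $\psi(\lambda)$. Off that finite set, for small $|h|$,
$$\psi(\lambda)\le E(D+h)+\lambda h\le E+(\lambda+E'(D))h+Ch^2.$$
Choose $h=-c(\lambda+E'(D))$ with $c$ small. Then $\psi(\lambda)\le E-\frac c2(\lambda+E'(D))^2$ on $[0,\bar\lambda]$. Hence $\beta\ge1/2$, which proves (b).

*Step 3: the near-maximizers are at most one-dimensional.* By (12) and Pinsker's inequality,
$$S\in\mathcal S_\eta\ \Longrightarrow\ \lambda_S\in\mathcal L_\eta\ \text{ and }\ \|S-P_{\lambda_S}\|\le C\sqrt\eta.\tag{14}$$
Taking $S'=S$ in (6) gives $\phi_\lambda(S)\le\phi(S)-c(\lambda-\lambda_S)^2$. With the equality case of (12), this gives
$$\lambda\in\mathcal L_\eta\ \Longrightarrow\ P_\lambda\in\mathcal S_\eta\ \text{ and }\ |\lambda_{P_\lambda}-\lambda|\le C\sqrt\eta.\tag{15}$$

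Fix $S\in\mathcal S_\eta$, and put $v=\jmath_S-\frac1t\log(S/P)$. For every $S'$,
$$\langle S',\jmath_S\rangle-\tfrac1t\mathrm{KL}(S'\|P)=\phi(S)+\langle S'-S,v\rangle-\tfrac1t\mathrm{KL}(S'\|S).\tag{16}$$
By (7), for $S'\in\mathcal K$,
$$E\ge\phi(S')\ge\phi(S)+\langle S'-S,v\rangle-C\|S'-S\|^2.\tag{17}$$
Taking $\|S'-S\|=\sqrt\eta$ in every direction shows that
$$|\langle h,v\rangle|\le C\sqrt\eta\,\|h\|\quad\text{whenever }\textstyle\sum_xh(x)=0.\tag{18}$$

Now let $S'\in\mathcal S_\eta$. Combine $R(S',D)\le\Lambda(S',q_S,\lambda_{S'})$ with (6), (16), (18) and Pinsker's inequality:
$$E-\eta\le E+C(\sqrt\eta+|\lambda_{S'}-\lambda_S|)\|S'-S\|-c\|S'-S\|^2.$$
It follows that
$$\|S'-S\|\le C(\sqrt\eta+|\lambda_{S'}-\lambda_S|)\qquad(S,S'\in\mathcal S_\eta).\tag{19}$$

By (14) and (19), a cover of $\mathcal L_\eta$ at scale $\sqrt\eta$ gives a cover of $\mathcal S_\eta$ at scale $C\sqrt\eta$. By (7) and (15), the reverse also holds. So (13) yields
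$$\text{the least number of balls of radius }\sqrt\eta\text{ covering }\mathcal S_\eta\ \asymp\ \eta^{-\theta}.\tag{20}$$

*Step 4: converse.* For types $T\in\mathcal K$, Stirling's formula gives
$$\mathbb P[T_n=T]\,m(T)^t\asymp n^{t/2-(k-1)/2}\,2^{nt\phi(T)}.\tag{21}$$
By (20), $\mathcal S_{1/n}$ contains at least $cn^\theta$ points at mutual distance at least $n^{-1/2}$. The balls of radius $\frac13n^{-1/2}$ around them are disjoint, and each contains at least $cn^{(k-1)/2}$ types. By (17) and (18), all these types have $\phi(T)\ge E-C/n$. So (9) and (21) give
$$\mathbb E[U^t]\ge cn^{t/2+\theta}2^{ntE}.$$
Theorem 2 now gives the lower bound in (a).

*Step 5: achievability.* For integers $1\le j\le n\eta_0$, let layer $j$ consist of the types with
$$j-1\le n(E-\phi(T))<j.$$
Divide each layer into cells by a cubic grid of side $n^{-1/2}$. By (20), layer $j$ has at most $Cn^\theta j^k$ cells. Each cell has at most $Cn^{(k-1)/2}$ types.

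For each cell $\mathcal C$, pick $S\in\mathcal C$ and put $\nu_{\mathcal C}=q_S^n$. By Lemma 4(a), $\nu_{\mathcal C}(\mathcal B(x^n))\ge c/m(T)$ whenever $x^n$ has type $T\in\mathcal C$.

Call a type remote if it lies in no layer. Such a type has $\phi(T)\le E-\eta_0+1/n$. For large $n$, every type class can be covered by at most $2^{n(R(T,D)+\eta_0/2)}$ reproductions. This is the type covering lemma [18, Lemma 9.1], applied after subtracting the row minima of $d$.

Let $\omega=\theta$ for part (a) and $\omega=0$ for part (c). Define
$$b(T)=\begin{cases}n^\omega j^{k+2}\,m(T),&T\text{ in layer }j,\\ (n+1)^k\,2^{n(R(T,D)+\eta_0/2)},&T\text{ remote}.\end{cases}$$
We claim that
$$U\preceq C\,b(T_n).\tag{22}$$
It suffices to construct, for each $u$, a measure $\mu$ of mass at most $Cu$ such that $\mu(\mathcal B(x^n))\ge1$ whenever the type of $x^n$ has $b(T)\le u$.

For remote types with $b(T)\le u$, use counting measure on their covers. The total mass is at most $u$. For each cell containing a type with $b(T)\le u$, let $m_{\mathcal C}$ be the largest $m(T)$ among those types, and add $Cm_{\mathcal C}\nu_{\mathcal C}$. The covering requirement is now met. In layer $j$,
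$$m_{\mathcal C}\le un^{-\omega}j^{-k-2}.$$
For $\omega=\theta$, the added mass is therefore at most $Cu\sum_jj^{-2}$, as required.

For $\omega=0$, assume (3), decreasing $\eta_0$ so that it applies on $\mathcal L_{\eta_0}$. Cells with $m_{\mathcal C}\le u/(n+1)^k$ contribute at most $Cu$ in total. Every other cell that is used contains a type with $u/(n+1)^k<m(T)\le u$. The rates $R(T,D)$ of these types lie in one interval of length $k\log(n+1)/n$. In layer $j$, (14) gives
$$R(T,D)=E+\tfrac1t\mathrm{KL}(P_{\lambda_T}\|P)+O(\sqrt{j/n}).$$
By (3), the slopes $\lambda_T$ of these types lie in boundedly many intervals of length $C\sqrt{j/n}$. By (19), the types lie in boundedly many balls of radius $C\sqrt{j/n}$. So layer $j$ has at most $Cj^k$ such cells, and their total mass is again at most $Cu\sum_jj^{-2}$. This proves (22).

By (21), a cell in layer $j$ satisfies
$$a_{\mathcal C}:=\mathbb E[b(T_n)^t;\,T_n\in\mathcal C]\le Cn^{t/2+t\omega}\,2^{ntE}\,j^{t(k+2)}2^{-tj}.\tag{23}$$
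Since $\mathbb P[T_n=T]\le2^{-n\mathrm{KL}(T\|P)}$, remote types contribute at most $n^C2^{nt(E-\eta_0/2)}$ to $\mathbb E[b(T_n)^t]$. Summing over cells and using (22),
$$\mathbb E[(1+U)^t]\le Cn^{t/2+t\omega+\theta}\,2^{ntE}.$$
Theorem 2 completes the proofs of (a) and (c). $\blacksquare$

## VII. Discussion

### A. Theorem for a Deterministic Code

The greedy encoder randomizes at no more than one value $i^*$ of $N$. Suppose it instead sends $N$ whenever $N\le i^*$. The probabilities $p_i=\mathbb P[N=i]$ are nonincreasing, so $\mathbb E[N_\epsilon^t]$ increases by at most
$$p_{i^*}\sum_{i<i^*}\big((i+1)^t-i^t\big)\le(2^t-1)\sum_{i<i^*}p_i\,i^t\le(2^t-1)\,\mathbb E[N_\epsilon^t].$$
All the upper bounds above were proved for $\frac1t\log\mathbb E[N_\epsilon^t]$. Hence Theorems 2–4 hold for deterministic encoders, with one bit added to the upper bounds.

### B. Theorem for a Prefix Code

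Let $L_n^{\rm p}(0,t)$ be the limit for prefix codes. Let $G_n$ be the quantity of Theorem 1 at blocklength $n$ with $\epsilon=0$.

**Theorem 5.** *Let $t>0$ and $D_0<D<D_{\max}(P)$. If $\theta=0$ and $V>0$, then both $G_n$ and $L_n^{\rm p}(0,t)$ equal $nE+\log n+O(1)$.*

The proof is in the Appendix. Fan [6] found the same coefficient for the mean length.

Under these hypotheses, each bound in Theorem 1 misses $L_n(0,t)$ by $\frac12\log n+O(1)$. So a constant gap cannot be obtained with $G^{D,\epsilon}_\alpha$, even for memoryless sources.

### C. Remaining Cases

When $\theta>0$ and (3) fails, Theorem 4 leaves a gap of $\theta\log n+O(1)$. For given $P$, $d$ and $t$, this concerns only finitely many levels. At such a level, many dominant types may share one rate while needing different reproduction distributions, and we have not determined the resulting cost. The endpoints of the distortion ranges in Theorems 3–5 are also not treated.

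## Appendix: Proof of Theorem 5

Let $\alpha=1/(1+t)$. By Campbell's theorem [1], any finite random variable $Y$ has a prefix code of cost at most $H_\alpha(Y)+1$. Thus $L_n^{\rm p}(0,t)\le G_n+1$. It suffices to bound $L_n^{\rm p}(0,t)$ from below and $G_n$ from above.

*Lower bound.* Let $S$ maximize $\phi$. Letting $\eta\downarrow0$ in (18) gives $\jmath_S=E+\frac1t\log(S/P)$. This function is not constant, since otherwise $S=P$ and $V=0$. Put $J=\sum_i\jmath_S(X_i)$. For any prefix code without excess distortion,
$$\mathbb E_P[2^{t\ell}]=2^{ntE}\,\mathbb E_S[2^{t(\ell-J)}].$$

Choose $C_1$ so that $\mathcal G=\{n\|T_n-S\|^2\le C_1\}$ has $S^n$-probability at least $3/4$. On $\mathcal G$, (7) gives $m(T_n)\asymp\sqrt n\,2^J$. By the Berry–Esseen theorem, $J$ lies in any unit interval with probability at most $C/\sqrt n$. Lemma 4(b) therefore gives, for every $y^n$ and $s$,
$$\mathbb P_S[y^n\in\mathcal B(X^n),\ \mathcal G,\ J\ge s]\le Cn^{-1/2}\,\mathbb E_S[2^{-J};\,J\ge s]\le C2^{-s}/n.$$

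Apply this to the reproduction of each codeword $w$, with $s=\ell(w)-\log n+A$. Kraft's inequality gives
$$\mathbb P_S[\ell\le J+\log n-A]\le\tfrac14+C2^{-A}\le\tfrac12$$
for a large constant $A$. Hence $L_n^{\rm p}(0,t)\ge nE+\log n-C$.

*Upper bound.* The greedy code gives $G_n\le H_\alpha(N)$. Concavity on each block $2^l\le i<2^{l+1}$, together with $t\alpha=1-\alpha$, gives
$$2^{(1-\alpha)H_\alpha(N)}\le\sum_{l\ge0}\big(2^{tl}\,\mathbb P[N\ge2^l]\big)^\alpha.$$
By (22) and Lemma 1 with $s=1+t$,
$$\mathbb P[N\ge2^l]\le\mathbb E\big[\min\{1,(Cb(T_n)2^{-l})^{1+t}\}\big].$$
Therefore
$$2^{tl}\,\mathbb P[N\ge2^l]\le C\,\mathbb E\big[b(T_n)^t\,2^{-\min(t,1)\,|l-\log b(T_n)|}\big].$$

Split this expectation over cells, counting each remote type as its own cell, and use subadditivity of $x\mapsto x^\alpha$. By (7), the values of $\log b$ on a cell $\mathcal C$ lie in an interval of length $C\sqrt n$. The cell's terms sum over $l$ to at most $Ca_{\mathcal C}$, and outside that interval they are bounded by geometric sequences starting from $Ca_{\mathcal C}$. By concavity, their $\alpha$-th powers sum to at most $Cn^{(1-\alpha)/2}a_{\mathcal C}^\alpha$.

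Now sum over cells, using (23) with $\omega=\theta=0$. Remote types contribute exponentially less than the stated bound, so
$$2^{(1-\alpha)H_\alpha(N)}\le Cn^{(1-\alpha)/2}\big(n^{t/2}2^{ntE}\big)^\alpha=C\big(n2^{nE}\big)^{1-\alpha}.$$
Thus $G_n\le nE+\log n+C$. $\blacksquare$

## References

[1] L. L. Campbell, "A coding theorem and Rényi's entropy," *Information and Control*, vol. 8, 1965.

[2] T. A. Courtade and S. Verdú, "Variable-length lossy compression and channel coding: Non-asymptotic converses via cumulant generating functions," *Proc. IEEE ISIT*, 2014.

[3] E. Arikan and N. Merhav, "Guessing subject to distortion," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[4] Y. Sakai and V. Y. F. Tan, "Asymptotic expansions of smooth Rényi entropies and their applications," arXiv:2003.05545.

[5] V. Y. F. Tan, "Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources," arXiv:2611.13573.

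[6] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729.

[7] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279.

[8] S. Saito and T. Matsushima, "Cumulant generating function of codeword lengths in variable-length lossy compression allowing positive excess distortion probability," arXiv:1801.02496. Our comments refer to this version. See also their "Non-asymptotic bounds of cumulant generating function of codeword lengths in variable-length lossy compression," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[9] V. Kostina, Y. Polyanskiy, and S. Verdú, "Variable-length compression allowing errors," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[10] N. Elkayam and M. Feder, "One-shot information theory via the pairwise error probability: Lossy, joint source-channel, erasure, and multiuser coding," arXiv:2608.15169.

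[11] N. Bansal, J. Batra, M. Farhadi, and P. Tetali, "Improved approximations for min sum vertex cover and generalized min sum set cover," arXiv:2007.09172.

[12] U. Feige, L. Lovász, and P. Tetali, "Approximating min sum set cover," *Algorithmica*, vol. 40, 2004.

[13] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[14] E.-H. Yang and Z. Zhang, "On the redundancy of lossy source coding with abstract alphabets," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[15] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975, Ch. V.

[16] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[17] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

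[18] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
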